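\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\mathcal{R}_m}
\DeclareMathOperator{\sech}{sech}

\title{Localization bounds for neural differential equations of depth one via a large sieve inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Exact ensemble controls for neural differential equations in $\R^d$ have recently been built from basis functions that concentrate around a given state. Each of them is a $\tanh$ network of depth two with $2d+2$ neurons. We determine how much of this localization is possible with depth one, for $d\geq 2$.

Consider one hidden layer of $m$ neurons with arbitrary weights, where each neuron has its own locally bounded activation function. We show that a centered ball of radius $\delta<1$ carries at most the fraction $4dm\,(2\delta/(1-\delta))^{d-1}$ of the squared $L^2$-norm of the network on the unit ball. For nonnegative networks the same holds for the mass. Whenever these bounds are less than one, they are optimal up to a factor that depends only on $d$. Thus a positive kernel of width $\delta$ requires at least of the order of $\delta^{1-d}$ neurons, and we construct one with $O(\delta^{1-d}\log(1/\delta))$ $\tanh$ neurons. For an ensemble of $N$ balls, of which boundedly many are close to any one hyperplane, we prove an $L^2$ bound that grows only logarithmically with $N$.
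\end{abstract}

\section{Introduction}

In \cite{gugat}, Gugat considers the neural differential equation
\begin{equation}
\label{ode}
y'(t)=L\,y(t)+F(t,y(t))
\end{equation}
in $\R^d$, with a linear operator $L$ and a $\tanh$ network $F(t,\cdot)$. He steers $N$ states exactly along $N$ prescribed trajectories. His field $F$ is a combination of translates of a basis function whose mass can be concentrated in an arbitrarily small ball, and he points out that this relies on the use of two hidden layers. For a particular choice of his parameters, the basis function is
\begin{equation}
\label{depthtwo}
G_\gamma(x)=g_0\Big(\gamma\Big(d-\sum_{l=1}^d g_0(x_l)\Big)\Big),
\qquad
g_0(s)=\frac{\tanh(s+1)-\tanh(s-1)}{2\tanh 1}.
\end{equation}
Since $g_0(s)=(1+\cosh 2)/(\cosh 2s+\cosh 2)$, we have $e^{-2|s|}\leq g_0(s)\leq 10\,e^{-2|s|}$, and $1-g_0(s)$ is comparable to $s^2$ on bounded intervals. Hence on each bounded set there are constants $c_1,c_2>0$ such that
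\begin{equation}
\label{gauss}
e^{-c_1\gamma|x|^2}\leq G_\gamma(x)\leq \min\{1,\,10\,e^{-c_2\gamma|x|^2}\}.
\end{equation}
So $2d+2$ neurons suffice to localize at every scale. After normalization one obtains an approximate $\delta$-sequence, as in \cite[Theorem 1]{gugat}.

We ask at what price the second layer can be removed. Throughout, let $d\geq 2$, let $|\cdot|$ be the Euclidean norm and let $B_r$ be the closed ball of radius $r$ around the origin. Let $\Rm$ be the set of all sums of $m$ \emph{ridge functions},
\begin{equation}
\label{ridge}
K(x)=\sum_{i=1}^m g_i(\theta_i\cdot x),
\end{equation}
with unit vectors $\theta_i$ and locally bounded Borel functions $g_i:\R\to\R$. This set is invariant under translations and dilations. It contains the components of every network $W\sigma(Ax+b)$ of depth one with $m$ neurons, for all weights and all locally bounded Borel activation functions $\sigma$.

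Our main inequality reads as follows (see Theorem \ref{main} in Section \ref{sec:aux}). For all $K\in\Rm$ and $0<\delta<1$ we have
\begin{equation}
\label{intro}
\int_{B_\delta}K^2\,dx\;\leq\; 4\,d\,m\left(\frac{2\delta}{1-\delta}\right)^{d-1}\int_{B_1}K^2\,dx .
\end{equation}
If $K\geq0$ on $B_1$, the same is true with $K$ in place of $K^2$. In both cases the largest possible fraction has the order $\min\{1,m\,\delta^{d-1}\}$ for fixed $d$. For the $L^2$-norm and $m\geq2$, this order is attained by $\tanh$ networks.

In \cite{clm94} and \cite{clm96}, it is shown that one hidden layer is not suited to localized approximation. In \cite{maiorov}, the order of approximation of Sobolev classes by $\Rm$ is determined. The results closest to ours are due to Oskolkov \cite{oskolkov} for $d=2$ and to Konovalov, Leviatan and Maiorov \cite{klm} for general $d$. They show that for a \emph{radial} function in $L^2(B_1)$, the set $\Rm$ does essentially no better than the polynomials of degree of the order $m^{1/(d-1)}$. So for radial bumps the exponent $d-1$ is known. By smoothing the kernel, one can also deduce from their results the order of the lower bound in Theorem \ref{dirac} below, with an unspecified constant. Inequality (\ref{intro}) goes further. It excludes \emph{all} functions that are concentrated in $B_\delta$, without any symmetry or regularity. It gives the right order for every width $m$, and its constant is explicit.

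In \cite{eldan} and \cite{venturi}, depth separation is proved for particular target functions. The Fourier argument of \cite{eldan} multiplies the network by a band-limited weight, which cannot have bounded support. In (\ref{intro}), nothing is assumed about $K$ outside the unit ball.

Our proof uses the orthogonal decomposition of ridge functions on a ball, which goes back to Logan and Shepp \cite{loganshepp} and Petrushev \cite{petrushev} and also underlies \cite{oskolkov} and \cite{klm}. We average the resulting orthogonal projection over translations. This is in the spirit of the inequalities of Borwein and Erd\'elyi \cite{be} for shift invariant spaces of finite dimension. The last step is the duality argument of the large sieve, see \cite{donoho} for its use in concentration problems.

The following example shows that the contributions of the neurons cannot simply be added up. By Fubini's theorem, a single ridge function has at most the fraction $\delta^{d-1}$ of its squared norm in $B_\delta$. Now let $K(x)=1-|x|^2$, which belongs to $\mathcal R_d$, and let $\delta=1/2$. The mean of $K^2$ over $B_1$ is $8/((d+2)(d+4))$, and $K^2\geq 9/16$ on $B_\delta$. Hence the fraction in $B_\delta$ is at least $\frac{9}{256}(d+2)(d+4)\,\delta^{d-1}$. For $d\geq23$ this exceeds $d\,\delta^{d-1}$. The reason is cancellation between the neurons, which can be arbitrarily strong if the directions $\theta_i$ are close to each other.

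Our lower bounds concern localization. They are no obstruction to exact interpolation at $N$ points, which is possible with depth one and $N$ $\tanh$ neurons, see \cite[Theorem 5.1]{pinkus}.

We proceed in the following order. In Section \ref{sec:aux} we construct an auxiliary Fourier multiplier, prove (\ref{intro}) and show that it is optimal. Section \ref{sec:dirac} treats $\delta$-sequences of depth one. In Section \ref{sec:ensemble} we extend the inequality to ensembles and apply it to (\ref{ode}). In Section \ref{sec:example} we compute the order of the energy that is needed to move the neighborhood of one state.

\section{Auxiliary functions that depth one cannot distinguish}
\label{sec:aux}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$. We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, $|B_1|$ for the volume of $B_1$ and $d\omega$ for the surface measure on $S^{d-1}$. We put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\lambda=d/2$.

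Let $J_\nu$ be the Bessel function and let $C_n^{\lambda}$ be the Gegenbauer polynomials, which are orthogonal on $[-1,1]$ for the weight $(1-t^2)^{(d-1)/2}$. For $\rho>0$ and $\nu>0$ we use the classical formulas
\begin{equation}
\label{planewave}
e^{i\rho t}=\Gamma(\lambda)\Big(\frac2\rho\Big)^{\lambda}\sum_{n\geq0}i^n(n+\lambda)J_{n+\lambda}(\rho)\,C_n^\lambda(t)
\quad\mbox{uniformly on }[-1,1],
\end{equation}
\begin{equation}
\label{bessel}
\int_0^\infty J_\nu(s)^2\,\frac{ds}{s}=\frac1{2\nu},
\qquad
\sum_{l\geq0}\Big(l+\frac12\Big)J_{l+1/2}(\rho)^2=\frac\rho\pi ,
\end{equation}
see \cite[(10.23.9), (10.22.57), (10.60.12)]{dlmf}. We also use the bound $|J_\nu(\rho)|\leq\rho^{-1/3}$ from \cite{landau}.

The first lemma provides a multiplier that equals one on $m$ given lines, and whose integral over a sphere is bounded independently of the radius and of the position of the lines.

\begin{lem}
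\label{multiplier}
Let unit vectors $\theta_1,\ldots,\theta_m$ be given. There are real functions $p_1,p_2,\ldots\in L^2(\R^d)$ with support in $B_1$ such that
\[
q(\xi)=\frac1{|B_1|}\sum_{k}|\hat p_k(\xi)|^2
\]
is continuous, satisfies $0\leq q\leq1$, and has the following properties.
\begin{enumerate}
\item For all $s\in\R$ and $i\in\{1,\ldots,m\}$ we have $q(s\,\theta_i)=1$.
\item For all $\rho>0$ we have
\begin{equation}
\label{sphere}
\rho^{d-1}\int_{S^{d-1}}q(\rho\,\omega)\,d\omega\leq\frac{(2\pi)^d\,m}{\sqrt2\,|B_1|}.
\end{equation}
\end{enumerate}
\end{lem}
\textbf{Proof:}
We work in the complex space $L^2(B_1)$ and extend its elements by zero. For $\omega\in S^{d-1}$ let $u_{n,\omega}(x)=C_n^\lambda(\omega\cdot x)$.

Let $P$ be a polynomial of degree less than $n$. Its integral over the slice $\{x\in B_1:\omega\cdot x=t\}$ is $(1-t^2)^{(d-1)/2}$ times a polynomial in $t$ of degree less than $n$. Indeed, a monomial of odd degree in the variables orthogonal to $\omega$ has the integral zero, and one of degree $2j$ gives a multiple of $(1-t^2)^{j+(d-1)/2}$. Hence $u_{n,\omega}$ is orthogonal to $P$. In particular,
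\begin{equation}
\label{orth}
\langle u_{n,\omega},u_{n',\omega'}\rangle=0\quad\mbox{for }n\neq n'\mbox{ and all }\omega,\omega'.
\end{equation}

Let $V_n$ be the span of $u_{n,\theta_1},\ldots,u_{n,\theta_m}$. These spaces are mutually orthogonal and $\dim V_n\leq m$. Choose a real orthonormal basis of each $V_n$, and let $p_1,p_2,\ldots$ be the union of these bases. Let $\Pi$ be the orthogonal projection onto their closed span and let $e_\xi(x)=e^{i\xi\cdot x}$. Then
\[
q(\xi)=\|\Pi e_\xi\|^2/|B_1| .
\]
So $q$ is continuous and $0\leq q\leq 1$. The function $e_{s\theta_i}$ is a uniform limit of polynomials in $\theta_i\cdot x$. Thus it lies in the range of $\Pi$, and the first property follows.

Now let $p\in V_n$ with $\|p\|=1$ and put $\nu=n+\lambda$. By (\ref{planewave}) and (\ref{orth}), the function $\hat p(\rho\omega)=\langle p,e_{\rho\omega}\rangle$ is the product of $\rho^{-\lambda}J_\nu(\rho)$ and a function of $\omega$ alone. Hence $\rho^{d-1}\int|\hat p(\rho\omega)|^2d\omega$ is a constant multiple of $J_\nu(\rho)^2/\rho$. By Plancherel's theorem its integral over $\rho>0$ is $(2\pi)^d$. With (\ref{bessel}) this determines the constant:
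\begin{equation}
\label{single}
\rho^{d-1}\int_{S^{d-1}}|\hat p(\rho\omega)|^2\,d\omega=(2\pi)^d\,\frac{2\nu J_\nu(\rho)^2}{\rho}.
\end{equation}
We claim that
\begin{equation}
\label{besselsum}
\sum_{n\geq0}(n+\lambda)J_{n+\lambda}(\rho)^2\leq\frac{\rho}{\sqrt8}.
\end{equation}
For odd $d$ this follows from (\ref{bessel}), since $\pi>\sqrt8$. For even $d$ we apply Parseval's identity to $e^{i\rho\sin t}=\sum_{l\in\mathbb Z}J_l(\rho)e^{ilt}$ and to its derivative. This yields $\sum_{l\geq1}J_l(\rho)^2\leq1/2$ and $\sum_{l\geq1}l^2J_l(\rho)^2=\rho^2/4$, and the Cauchy--Schwarz inequality gives (\ref{besselsum}).

Finally we sum (\ref{single}) over all $p_k$. Each $n$ occurs at most $m$ times, so (\ref{besselsum}) implies (\ref{sphere}). \hfill$\Box$

\medskip
With this multiplier we can spread out a function without changing its scalar product with the network.

\begin{lem}
\label{replace}
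Let $K$ be as in (\ref{ridge}) and let $q$ be the function from Lemma \ref{multiplier} for the same directions. Let $f\in L^2(\R^d)$ have its support in $B_s$. For $r>0$ define $f_r\in L^2(\R^d)$ by $\hat f_r(\xi)=q(r\xi)\hat f(\xi)$. Then $f_r$ has its support in $B_{s+2r}$ and
\begin{equation}
\label{same}
\int K f\,dx=\int K f_r\,dx .
\end{equation}
\end{lem}
\textbf{Proof:}
Each term $|\hat p_k(r\xi)|^2$ is the Fourier transform of an integrable function with support in $B_{2r}$. So if we replace $q$ by a partial sum, we obtain a function with support in $B_{s+2r}$. By dominated convergence these functions converge to $f_r$ in $L^2$. This proves the first assertion.

Hence $h=f-f_r$ is integrable with compact support. The equation $\hat h(\xi)=(1-q(r\xi))\hat f(\xi)$ holds everywhere, since both sides are continuous. Thus $\hat h$ vanishes on the line $\R\theta_i$. This means that the image of the measure $h\,dx$ under $x\mapsto\theta_i\cdot x$ has the Fourier transform zero, so it is zero. Therefore $\int g_i(\theta_i\cdot x)h(x)\,dx=0$ for each $i$, and (\ref{same}) follows. \hfill$\Box$

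\subsection{A concentration inequality}

We can now prove the main result.

\begin{thm}
\label{main}
Let $d\geq2$, $m\geq1$ and $0<\delta<R$. Define
\[
\kappa=4\,d\,m\left(\frac{2\delta}{R-\delta}\right)^{d-1}.
\]
Then for all $K\in\Rm$ we have
\begin{equation}
\label{mass}
\Big|\int_{B_\delta}K\,dx\Big|\leq\kappa\int_{B_R}|K|\,dx
\end{equation}
and
\begin{equation}
\label{energy}
\int_{B_\delta}K^2\,dx\leq\kappa\int_{B_R}K^2\,dx .
\end{equation}
\end{thm}
\textbf{Proof:}
Let $r=(R-\delta)/2$ and consider the measure $d\mu=(2\pi)^{-d}q(r\xi)\,d\xi$. By (\ref{sphere}), for every Borel function $\phi\geq0$ we have
\begin{equation}
\label{radial}
\int\phi(|\xi|)\,d\mu(\xi)\leq\frac{m}{\sqrt2\,|B_1|\,r^{d-1}}\int_0^\infty\phi(\rho)\,d\rho .
\end{equation}

\emph{1.} Let $f$ be the indicator function of $B_\delta$. Then
\[
\hat f(\xi)=|B_1|\,\delta^d\,\Lambda(\delta|\xi|),\qquad \Lambda(s)=\Gamma(\lambda+1)(2/s)^\lambda J_\lambda(s).
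\]
We have $|\Lambda|\leq1$. Since $\lambda\geq1$, we have $\Gamma(\lambda+1)\leq\lambda^\lambda$, and so for $s\geq d$
\[
|\Lambda(s)|\leq(d/s)^\lambda s^{-1/3}\leq(d/s)^{4/3}.
\]
Hence $\int_0^\infty|\Lambda|\,ds\leq4d$. Fourier inversion and (\ref{radial}) yield
\[
\|f_r\|_{L^\infty}\leq\int|\hat f|\,d\mu\leq\frac{4\,d\,m}{\sqrt2}\Big(\frac\delta r\Big)^{d-1}\leq\kappa .
\]
Now (\ref{mass}) follows from Lemma \ref{replace}.

\emph{2.} The function $\chi(x)=\exp(\lambda(1-|x|^2/\delta^2))$ is at least one on $B_\delta$. We have $\hat\chi(\xi)=\hat\chi(0)\exp(-\delta^2|\xi|^2/(2d))$, and by Stirling's formula
\[
\hat\chi(0)=|B_1|\,\delta^d\,\Gamma(\lambda+1)(e/\lambda)^\lambda\leq e^{1/12}\sqrt{\pi d}\,|B_1|\,\delta^d .
\]
Since $|\xi-\xi'|\geq\big||\xi|-|\xi'|\big|$, inequality (\ref{radial}) shows that for all $\xi$
\begin{equation}
\label{schur}
\int\hat\chi(\xi-\xi')\,d\mu(\xi')\leq\frac{m\,\hat\chi(0)}{\sqrt2\,|B_1|\,r^{d-1}}\,\frac{\sqrt{2\pi d}}{\delta}
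\leq e^{1/12}\pi\,d\,m\Big(\frac\delta r\Big)^{d-1}\leq\kappa .
\end{equation}
Let $u$ be a bounded Borel function with compact support and let $U(x)=\int e^{i\xi\cdot x}u(\xi)\,d\mu(\xi)$. From (\ref{schur}) and $2|u(\xi)u(\xi')|\leq|u(\xi)|^2+|u(\xi')|^2$ we obtain
\[
\int_{B_\delta}|U|^2dx\leq\int\chi|U|^2dx
=\iint\hat\chi(\xi-\xi')u(\xi)\overline{u(\xi')}\,d\mu(\xi)\,d\mu(\xi')\leq\kappa\int|u|^2d\mu .
\]
Now let $f=K$ on $B_\delta$ and $f=0$ elsewhere. Then
\[
\Big|\int\hat f\,\overline u\,d\mu\Big|^2=\Big|\int f\,\overline U\,dx\Big|^2\leq\kappa\,\|f\|^2\int|u|^2d\mu .
\]
We choose for $u$ the restriction of $\hat f$ to $B_n$ and let $n\to\infty$. Since $q^2\leq q$, this gives
\[
\|f_r\|^2\leq\int|\hat f|^2d\mu\leq\kappa\,\|f\|^2 .
\]
By Lemma \ref{replace} we have $\|f\|^2=\int Kf_r\,dx\leq\sqrt\kappa\,\|f\|\,\|K\|_{L^2(B_R)}$, which implies (\ref{energy}). \hfill$\Box$

\begin{rem}
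Let $f\in L^2(B_R)$ be any real function that vanishes outside $B_\delta$. By (\ref{energy}) we have $|\int fK\,dx|\leq\sqrt\kappa\,\|f\|_{L^2(B_R)}\|K\|_{L^2(B_R)}$. Hence
\[
\inf_{K\in\Rm}\|f-K\|_{L^2(B_R)}^2\geq(1-\kappa)\,\|f\|_{L^2(B_R)}^2 .
\]
So as long as $\kappa$ is small, no such function is approximated noticeably better by a network of depth one than by zero.
\end{rem}

\subsection{Optimality of the inequality}

A $\tanh$ network of depth one with $m$ neurons is a function of the form $\sum_{i=1}^m w_i\tanh(a_i\cdot x+b_i)$.

\begin{thm}
\label{sharp}
Let $d\geq2$, $m\geq2$ and $0<\delta\leq1$.
\begin{enumerate}
\item There is a $\tanh$ network $K$ of depth one with at most $m$ neurons such that $K(0)=1$, $|K-1|\leq1/2$ on $B_\delta$ and
\[
\int_{B_1}K^2dx\leq C\max\{\delta/m,\;\delta^d\}.
\]
In particular, $\int_{B_\delta}K^2dx\geq c\,\min\{1,m\delta^{d-1}\}\int_{B_1}K^2dx$.
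\item There is $K\in\Rm$ with $K>0$ on $B_1$ and
\[
\int_{B_\delta}K\,dx\geq c\,\min\{1,m\delta^{d-1}\}\int_{B_1}K\,dx .
\]
\end{enumerate}
\end{thm}
\textbf{Proof:}
We write $x=(x_1,x')$ with $x'\in\R^{d-1}$.

\emph{1.} For $m<2d+2$ we can take $K(x)=g_0(x_1/(2\delta))$. Assume that $m\geq2d+2$. We have
\begin{equation}
\label{sech}
\tanh'(t)=\sech^2(t)=\int_\R\frac{s}{2\sinh(\pi s/2)}\,e^{ist}\,ds .
\end{equation}
Thus $\tanh^{(2d+1)}(0)\neq0$. Define $\psi(t)=\tanh^{(2d+1)}(\varepsilon t)/\tanh^{(2d+1)}(0)$, where $\varepsilon=\varepsilon(d)>0$ is so small that $|\psi(t)-1|\leq1/4$ for $|t|\leq\sqrt d$. By (\ref{sech}) we have $\psi(t)=\int\varphi(s)e^{ist}ds$, where $\varphi$ decays exponentially and has a zero of order $2d$ at the origin.

Let $k=\min\{\lfloor m/(2d+2)\rfloor,\lfloor1/\delta\rfloor^{d-1}\}$, so that $k\geq c\min\{m,\delta^{1-d}\}$. Choose different vectors $n_1,\ldots,n_k\in\{1,\ldots,\lfloor1/\delta\rfloor\}^{d-1}$ and put
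\[
K_0(x)=\frac1k\sum_{j=1}^k\psi\Big(\frac{x_1}\delta+n_j\cdot x'\Big).
\]
Then $K_0(0)=1$ and $|K_0-1|\leq1/4$ on $B_\delta$. Plancherel's theorem in $x_1$ gives
\[
\int_\R K_0^2\,dx_1=2\pi\delta\int_\R\varphi(s)^2\,\Big|\frac1k\sum_{j=1}^ke^{is\,n_j\cdot x'}\Big|^2ds .
\]
For $s\neq0$ the last factor has the period $2\pi/|s|$ in each component of $x'$, and its mean value is $1/k$. Integration over $x'\in[-1,1]^{d-1}$ yields
\[
\int_{B_1}K_0^2\,dx\leq\frac{2\pi\delta}{k}\int_\R\varphi(s)^2\Big(2+\frac{2\pi}{|s|}\Big)^{d-1}ds\leq C\,\frac\delta k .
\]
The function $\psi$ is the uniform limit of difference quotients of $\tanh$ of order $2d+1$, normalized to be one at the origin. Each of them has $2d+2$ neurons. We obtain $K$ if we replace $\psi$ by such a quotient with a sufficiently small step.

\emph{2.} Let $n$ be the largest odd number with $(2n-1)^{d-1}\leq m$ and $n\leq1/\delta$. Then $n^{d-1}\geq c\min\{m,\delta^{1-d}\}$. With the Chebyshev polynomial $T_n$, define the polynomial $P(t)=(T_n(t)/(nt))^2$ of degree $2n-2$. From $|T_n(\sin s)|=|\sin ns|$ we obtain $P(t)\leq\min\{1,(nt)^{-2}\}$ for $|t|\leq1$ and $P(t)\geq4/\pi^2$ for $|t|\leq1/n$. Hence the nonnegative function
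\[
K_0(x)=e^{-x_1^2/\delta^2}P(x_2)\cdots P(x_d)
\]
satisfies $\int_{B_\delta}K_0\,dx\geq c\,\delta^d$ and $\int_{B_1}K_0\,dx\leq C\,\delta\,n^{1-d}$.

Let $I=\{0,\ldots,2n-2\}^{d-1}$. The function $K_0$ is a sum over $\alpha\in I$ of terms
\[
(x')^\alpha\,h_\alpha^{(|\alpha|)}(x_1)=\partial_a^\alpha\,h_\alpha(x_1+a\cdot x')\big|_{a=0}
\]
with smooth functions $h_\alpha$. We replace $\partial_a^\alpha$ by the forward difference quotient with step $\tau$. All resulting terms are ridge functions with directions parallel to $(1,a)$, where $a\in\tau I$. So their sum belongs to $\Rm$, and it converges to $K_0$ uniformly on $B_1$ as $\tau\to0$. The addition of a constant that tends to zero with $\tau$ makes it positive. For small $\tau$ this gives $K$. \hfill$\Box$

\medskip
For $m=1$ both orders are attained by the single ridge function $g_0(x_1/(2\delta))$.

\section{Approximation of the Dirac delta distribution with depth one}
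\label{sec:dirac}

We turn to the setting of \cite[Theorem 1]{gugat}. Let $M>0$ and $Q=[-M,M]^d$. A function $K\geq0$ on $Q$ with a positive integral defines the approximation
\[
f(y)\approx\frac{\int_Qf(y+x)K(x)\,dx}{\int_QK(x)\,dx}.
\]
Its largest error for functions $f$ with Lipschitz constant one is attained for $f=|\cdot-\,y|$. It equals the \emph{width}
\[
w(K)=\frac{\int_Q|x|\,K(x)\,dx}{\int_QK(x)\,dx}.
\]
For depth two, (\ref{gauss}) shows that $w(G_\gamma)\to0$ as $\gamma\to\infty$, with a fixed number of neurons. For depth one we have the following result.

\begin{thm}
\label{dirac}
Let $d\geq2$ and $m\geq2$.
\begin{enumerate}
\item Every $K\in\Rm$ with $K\geq0$ on $Q$ and $\int_QK\,dx>0$ satisfies
\[
w(K)\geq\frac M{96}\;m^{-1/(d-1)} .
\]
\item There is $K\in\Rm$ with $K>0$ on $Q$ and $w(K)\leq C\,M\,m^{-1/(d-1)}$.
\item There is a $\tanh$ network $K$ of depth one with at most $m$ neurons such that $K>0$ on $Q$ and
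\[
w(K)\leq C\,M\Big(\frac{\log m}{m}\Big)^{1/(d-1)} .
\]
\end{enumerate}
\end{thm}

A kernel of height one and width $\delta$ has a mass of the order $\delta^d$. So the errors of the construction must be very small on all of $Q$. The next lemma achieves this with few neurons per direction.

\begin{lem}
\label{oned}
Let $A\geq1$ and an integer $\ell\geq2$ be given. Let $\varphi$ be real, even and smooth with support in $[-2,2]$. Assume that $|\varphi^{(k)}|\leq A(A\ell)^k$ for $0\leq k\leq\ell$. Then $g(t)=\int\varphi(s)e^{ist}ds$ differs on $\R$ by at most $C_Ae^{-\ell}$ from a $\tanh$ network with at most $C_A\ell$ neurons. Here $C_A$ depends only on $A$.
\end{lem}
\textbf{Proof:}
Let $S(t)=\sech^2(t/\ell)/(2\ell)$. By (\ref{sech}) we have
\[
\hat S(s)=\frac{\pi\ell s/2}{\sinh(\pi\ell s/2)},\qquad\frac1{\hat S(s)}=\int_0^1\cosh(\pi\ell s\,u/2)\,du .
\]
So on $[-2,2]$ the $k$-th derivative of $1/\hat S$ is bounded by $e^{\pi\ell}(2\ell)^k$. For $n\in\mathbb Z$ define the real numbers $c_n=\int\varphi(s)\hat S(s)^{-1}e^{isn}ds$. Poisson's summation formula yields
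\[
\sum_{n\in\mathbb Z}c_n\,S(t-n)=\int\varphi(s)\sum_{j\in\mathbb Z}\frac{\hat S(s+2\pi j)}{\hat S(s)}\,e^{i(s+2\pi j)t}\,ds .
\]
The term $j=0$ is $g(t)$. For $j\neq0$ and $|s|\leq2$ we have $|s+2\pi j|\geq4|j|$, so the quotient is at most $Ce^{\pi\ell}e^{-5\ell|j|}$. Hence the sum differs from $g$ by at most $CAe^{-\ell}$.

Let $A_1=e^{\pi+1}(A+2)$. We integrate by parts $\ell$ times and use the Leibniz rule. For $|n|>A_1\ell$ this gives
\[
|c_n|\leq4A\,e^{\pi\ell}\Big(\frac{(A+2)\ell}{|n|}\Big)^\ell\leq4A\,e^{-\ell}.
\]
Since $\sum_nS(t-n)\leq2$, the omission of these terms causes an error of at most $8Ae^{-\ell}$. At most $2A_1\ell+1$ terms remain. Each of them is a uniform limit on $\R$ of difference quotients with two $\tanh$ neurons. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{dirac}:}
For the first assertion let $\delta=\frac M3(8dm)^{-1/(d-1)}$ and $R=M$. Then $\kappa\leq4dm(3\delta/M)^{d-1}=1/2$. By (\ref{mass}), at least half of the mass of $K$ on $Q$ lies outside $B_\delta$. Hence $w(K)\geq\delta/2$. The assertion follows since $(8d)^{1/(d-1)}\leq16$.

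For the other two assertions let $R$ be a large parameter and let $\ell=\lceil(d+2)\log R\rceil$. We approximate a nonnegative bump of width one on $B_R$.

\emph{Step 1: The bump.} Fix a radial Schwartz function $\beta\geq0$ with $\beta(0)=1$ such that $\hat\beta\geq0$ has its support in $B_{1/2}$. For example, take the normalized square of the Fourier transform of a nonnegative radial test function on $B_{1/4}$. Then $1-|x|^2/8\leq\beta(x)\leq1$. Define
\[
G(x)=\beta(x)\,\beta(x/\ell)^\ell .
\]
We have $0\leq G\leq\beta$ on $\R^d$ and $G\geq1/2$ on $B_1$. The Fourier transform of $G$ is radial with support in $B_1$. Let $\phi(s)=\hat G(s,0,\ldots,0)$. For $0\leq k\leq\ell$ we have
\[
|\phi^{(k)}(s)|\leq\int\beta(x)\,\big(|x|\,\beta(x/\ell)\big)^kdx\leq C(C\ell)^k .
\]
Fourier inversion in polar coordinates gives
\begin{equation}
\label{polar}
G(x)=\frac1{2(2\pi)^d}\int_{S^{d-1}}\int_\R\phi(s)\,|s|^{d-1}e^{is\,\omega\cdot x}\,ds\,d\omega .
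\end{equation}

\emph{Step 2: Dyadic decomposition.} We use a standard cutoff function, see \cite[Section 1.4]{hormander}. Fix an even smooth probability density $\eta$ with support in $[-\frac12,\frac12]$. Let $\zeta$ be the convolution of the indicator function of $[-\frac32,\frac32]$ with $\ell$ copies of $\ell\,\eta(\ell\,\cdot)$. Then $0\leq\zeta\leq1$, $\zeta=1$ on $[-1,1]$, $\zeta=0$ outside $[-2,2]$ and $|\zeta^{(k)}|\leq(C\ell)^k$ for $k\leq\ell$. On the support of $\phi$ we have
\[
1=\sum_{j=0}^{\ell-1}\big(\zeta(2^js)-\zeta(2^{j+1}s)\big)+\zeta(2^\ell s).
\]
The last term contributes at most $C2^{-d\ell}\leq Ce^{-\ell}$ to (\ref{polar}). Up to this error,
\begin{equation}
\label{dyadic}
G(x)\approx\sum_{j=0}^{\ell-1}\int_{S^{d-1}}h_j(2^{-j}\omega\cdot x)\,d\omega,\qquad h_j(t)=\int_\R\varphi_j(s)e^{ist}ds,
\end{equation}
where
\[
\varphi_j(s)=\frac{2^{-jd}}{2(2\pi)^d}\,\phi(2^{-j}s)\,|s|^{d-1}\big(\zeta(s)-\zeta(2s)\big).
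\]
The function $\varphi_j$ vanishes for $|s|\leq1/2$, so the factor $|s|^{d-1}$ causes no singularity. By the Leibniz rule, all $\varphi_j$ satisfy the assumptions of Lemma \ref{oned} with a number $A$ that depends only on $d$.

\emph{Step 3: Finitely many directions.} Let $n_j=\lceil15\cdot2^{-j}R\rceil+\ell$. We have $|h_j^{(n)}|\leq4A\,2^n$ for all $n$. So for $|t|\leq2^{-j}R$ the Taylor polynomial of $h_j$ of degree $n_j-1$ has an error of at most
\[
4A\,\big(2e\,2^{-j}R/n_j\big)^{n_j}\leq4A\,e^{-\ell}.
\]
By Tchakaloff's theorem (see \cite{bt}), there is a cubature formula on $S^{d-1}$ with positive weights that is exact for the polynomials of degree less than $n_j$, and whose number of nodes is at most the dimension of the space of their restrictions to $S^{d-1}$. This dimension is at most $Cn_j^{d-1}$. We apply this formula to the $j$-th integral in (\ref{dyadic}). For $x\in B_R$ the error is at most $Ce^{-\ell}$.

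Hence $G$ differs on $B_R$ by at most $C\ell e^{-\ell}$ from a sum of
\[
C\sum_{j=0}^{\ell-1}n_j^{d-1}\leq C\,(R^{d-1}+\ell^d)\leq C\,R^{d-1}
\]
ridge functions. If we replace each $h_j$ by the network from Lemma \ref{oned}, the error keeps this order, because the weights of each cubature formula are positive and add up to the area of $S^{d-1}$. This gives a $\tanh$ network with at most $CR^{d-1}\log R$ neurons.

\emph{Step 4: Positivity and scaling.} There is $R_0=R_0(d)\geq\sqrt d$ such that for $R\geq R_0$ both errors are at most $R^{-d-1}$. We add the constant $2R^{-d-1}$, which takes one neuron. In both cases we obtain a function $\tilde K$ with $G<\tilde K\leq\beta+3R^{-d-1}$ on $B_R$. Thus
\[
\int_{B_R}|x|\,\tilde K\,dx\leq C,\qquad\int_{B_1}\tilde K\,dx\geq c .
\]
The map $x\mapsto Rx/(\sqrt d\,M)$ takes $Q$ to a cube that lies between $B_1$ and $B_R$. So $K(x)=\tilde K(Rx/(\sqrt d\,M))$ is positive on $Q$ and $w(K)\leq CM/R$.

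The second assertion follows with $R=c\,m^{1/(d-1)}$ and the third with $R=c\,(m/\log m)^{1/(d-1)}$, for a sufficiently small $c$. If this value is less than $R_0$, then $m\leq C$ and we can take $K=1$. \hfill$\Box$

\section{Localized ensemble control}
\label{sec:ensemble}

For $N$ balls, we could add up $N$ copies of (\ref{energy}) and lose a factor $N$. The next theorem shows that, apart from a logarithm, only balls that lie along a common hyperplane count together.

\begin{thm}
\label{ensemble}
Let $d\geq2$, $0<\delta\leq1/4$ and $z^1,\ldots,z^N\in B_{1/2}$. Let $D\in\{1,\ldots,N\}$ be such that at most $D$ of these points are within distance $2\delta$ of any one hyperplane. Define $E=\bigcup_j(z^j+B_\delta)$. Then for all $K\in\Rm$ we have
\[
\int_EK^2dx\leq C\,m\,\delta^{d-1}D\log\Big(\frac{2N}D\Big)\int_{B_1}K^2dx .
\]
\end{thm}
\textbf{Proof:}
Let $f=K$ on $E$ and $f=0$ elsewhere. Since $E\subset B_{3/4}$, Lemma \ref{replace} yields
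\begin{equation}
\label{cs}
\|f\|^4\leq\|f_r\|^2\int_{B_1}K^2dx\quad\mbox{for all }r\in[\tfrac1{16},\tfrac18].
\end{equation}
We estimate the integral of $\|f_r\|^2$ over these values of $r$. For $k\in\mathbb Z$ let $\rho_k=2^k/\delta$. For $\rho\in[\rho_k,\rho_{k+1}]$ the substitution $s=r\rho$ gives
\[
\int_{1/16}^{1/8}q(r\rho\omega)\,\rho^{d-1}dr\leq\frac{16^{d-1}}{\rho_k}\int_0^{\rho_k}q(s\omega)\,s^{d-1}ds .
\]
The right-hand side does not depend on $\rho$, and by (\ref{sphere}) its integral over $\omega\in S^{d-1}$ is at most $Cm$. With Plancherel's theorem and $q^2\leq q$ we obtain
\begin{equation}
\label{shells}
\int_{1/16}^{1/8}\|f_r\|^2dr\leq C\,m\sum_{k\in\mathbb Z}a_k,\qquad
a_k=\sup_{\omega\in S^{d-1}}\int_{\rho_k}^{\rho_{k+1}}|\hat f(\rho\omega)|^2d\rho .
\end{equation}

Let $E'=\bigcup_j(z^j+B_{2\delta})$. Every hyperplane meets $E'$ in a set of $(d-1)$-dimensional measure at most $CD\delta^{d-1}$. So if $h\in L^2(\R^d)$ vanishes outside $E'$, then for all $\omega$ the Cauchy--Schwarz inequality implies
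\begin{equation}
\label{line}
\int_\R|\hat h(\rho\omega)|^2d\rho=2\pi\int_\R\Big|\int_{\omega\cdot x=t}h\Big|^2dt\leq C\,D\,\delta^{d-1}\|h\|^2 .
\end{equation}

For $k<0$ we use (\ref{line}) with $h=f$, and also the bound $|\hat f|^2\leq CN\delta^d\|f\|^2$. This gives
\[
\sum_{k<0}a_k\leq C\delta^{d-1}\|f\|^2\sum_{k<0}\min\{D,2^kN\}\leq C\,\delta^{d-1}D\log\Big(\frac{2N}D\Big)\|f\|^2 .
\]

For $k\geq0$ fix a smooth function $\psi$ with support in $B_1$ such that $\hat\psi(0)=0$ and $|\hat\psi(\xi)|\geq1$ for $1\leq|\xi|\leq2$. A multiple of the Laplacian of a nonnegative radial test function on $B_{1/2}$ has these properties. Define $h_k$ by $\hat h_k(\xi)=\hat\psi(\xi/\rho_k)\hat f(\xi)$. Since $1/\rho_k\leq\delta$, the function $h_k$ vanishes outside $E'$. Moreover, $\sum_k|\hat\psi(\xi/\rho_k)|^2\leq C$ for all $\xi$. So (\ref{line}) yields
\[
\sum_{k\geq0}a_k\leq CD\delta^{d-1}\sum_{k\geq0}\|h_k\|^2\leq C\,D\,\delta^{d-1}\|f\|^2 .
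\]
We insert both estimates in (\ref{shells}) and integrate (\ref{cs}) over $r$. This gives the assertion. \hfill$\Box$

\medskip
Now we return to the differential equation (\ref{ode}). Let continuously differentiable trajectories $y^1,\ldots,y^N:[0,T]\to B_{1/2}$ be given that are pairwise different at each time. Let $E(t)=\bigcup_j(y^j(t)+B_\delta)$. For a bounded Borel field $F$ on $[0,T]\times B_1$ we compare the energy that is spent near the ensemble with the total energy,
\[
\mathcal E_\delta(F)=\int_0^T\!\!\int_{E(t)}|F(t,y)|^2dy\,dt,\qquad
\mathcal E(F)=\int_0^T\!\!\int_{B_1}|F(t,y)|^2dy\,dt .
\]
The second part of the following theorem is the construction of \cite{gugat}. We include it for comparison.

\begin{thm}
\label{control}
Let $d\geq2$, $0<\delta\leq1/4$ and $D\in\{1,\ldots,N\}$. Assume that at each time at most $D$ of the points $y^j(t)$ are within distance $2\delta$ of any one hyperplane.
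\begin{enumerate}
\item If for each $t$ the components of $F(t,\cdot)$ belong to $\Rm$, then
\[
\mathcal E_\delta(F)\leq C\,m\,\delta^{d-1}D\log\Big(\frac{2N}D\Big)\,\mathcal E(F).
\]
This applies to $F(t,y)=W(t)\sigma(A(t)y+b(t))$ with $m$ neurons, where all parameters may depend on time.
\item For each $\varepsilon>0$ there is a $\tanh$ field $F$ of depth two with $(2d+2)N$ neurons such that all $y^j$ solve (\ref{ode}) and $\mathcal E_\delta(F)\geq(1-\varepsilon)\,\mathcal E(F)$.
\end{enumerate}
\end{thm}
\textbf{Proof:}
For the first assertion we apply Theorem \ref{ensemble} to each component of $F(t,\cdot)$ and integrate over $t$.

For the second let $F(t,y)=\sum_jG_\gamma(y-y^j(t))\,w^j(t)$ with $G_\gamma$ from (\ref{depthtwo}). By (\ref{gauss}), the matrix $(G_\gamma(y^k(t)-y^j(t)))_{k,j}$ converges to the identity as $\gamma\to\infty$, uniformly in $t$. So for large $\gamma$ there are continuous functions $w^j$ with $F(t,y^k(t))=(y^k)'(t)-Ly^k(t)$ for all $k$.

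Let $\bar w(t)=\max_j|w^j(t)|$. On $B_1\setminus E(t)$ we have $|F|\leq10N\bar w\,e^{-c_2\gamma\delta^2}$. On the ball of radius $\gamma^{-1/2}$ around a point $y^j(t)$ with $|w^j(t)|=\bar w(t)$, we have $|F|\geq e^{-c_1}\bar w/2$ for large $\gamma$, uniformly in $t$. Hence
\[
\mathcal E(F)-\mathcal E_\delta(F)\leq CN^2\gamma^{d/2}e^{-2c_2\gamma\delta^2}\,\mathcal E(F),
\]
and the factor tends to zero as $\gamma\to\infty$. \hfill$\Box$

\begin{rem}
The assumption always holds with $D=N$. If no hyperplane ever contains more than $D$ of the points $y^j(t)$, then by compactness it holds with this $D$ for all sufficiently small $\delta$.
\end{rem}

\section{Example: An ensemble with one element}
\label{sec:example}

For $N=1$ our bounds determine the order of the minimal energy. Let $0<\delta\leq1/4$ and $v(t)=(y^1)'(t)-Ly^1(t)$. We require that $y^1$ solves (\ref{ode}) and that the control acts in nearly the same way on the neighboring states:
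\begin{equation}
\label{robust}
F(t,y^1(t))=v(t),\qquad|F(t,y)-v(t)|\leq\tfrac12|v(t)|\quad\mbox{for }|y-y^1(t)|\leq\delta .
\end{equation}
Put $V=\int_0^T|v(t)|^2dt$. Condition (\ref{robust}) implies $\mathcal E(F)\geq\mathcal E_\delta(F)\geq c\,\delta^dV$. Together with Theorem \ref{control}, this shows that for depth one and $m\geq2$ neurons
\begin{equation}
\label{cost}
\mathcal E(F)\geq c\,\max\{\delta/m,\;\delta^d\}\,V .
\end{equation}

Conversely, let $K$ be the $\tanh$ network from the first part of Theorem \ref{sharp} for the radius $\delta/2$. The field
\[
F(t,y)=K\big(\tfrac12(y-y^1(t))\big)\,v(t)
\]
has depth one and at most $m$ neurons. It satisfies (\ref{robust}) and $\mathcal E(F)\leq C\max\{\delta/m,\delta^d\}V$. So (\ref{cost}) gives the exact order.

For depth two take $F(t,y)=G_\gamma(y-y^1(t))\,v(t)$ with $\gamma=\log2/(c_1\delta^2)$, where $c_1$ belongs to the set $B_2$ in (\ref{gauss}). Then (\ref{robust}) holds and $\mathcal E(F)\leq C\delta^dV$. Hence the smallest possible order $\delta^dV$ is reached with $2d+2$ neurons in two layers. With one layer, of the order of $\delta^{1-d}$ neurons are necessary and sufficient for it.

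\section{Conclusion}

For $d\geq2$, the localized basis functions of \cite{gugat} have no counterpart of depth one and bounded width, whatever the locally bounded activation function and the size of the weights. One hidden layer of $m$ neurons can place a fraction of the order $\min\{1,m\delta^{d-1}\}$ of its energy in a ball of radius $\delta$, and not more. For nonnegative sums of ridge functions the same law holds for the mass.

Three questions are left open. For positive $\tanh$ kernels, the bounds in Theorem \ref{dirac} differ by a logarithmic factor. The second part of that theorem shows that a proof of its necessity would have to use properties of the activation function. We do not know whether the logarithm in Theorem \ref{ensemble} can be removed. Finally, we have not determined the optimal dependence of the constant in Theorem \ref{main} on $d$.

\end{document}
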